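# THE DUAL OF A RELAXED CONTROL PROBLEM HAS A CONTINUOUS SOLUTION, SMOOTH OFF THE OPTIMAL TRAJECTORIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The value of a relaxed control problem equals that of a linear program over measures, and is the supremum of a dual program over smooth Hamilton–Jacobi subsolutions. For continuous data and compact state, control and target sets, we show that a maximizing sequence can always be chosen to converge uniformly. Its limit is a verification function which is infinitely differentiable, and a strict subsolution, away from the optimal trajectories. No controllability, normality or calmness is assumed.

The modulus of continuity of the limit is controlled by the sensitivity of the value to perturbations. For Lipschitz data without state constraints this estimate is optimal, up to constants and a linear term. A polynomial example admits no Hölder verification function. The construction also covers unbounded velocities with superlinear cost, infinite horizons with nonnegative cost and bounded states and velocities, and compact state sets in Hilbert space.

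## NOTATION

$H$ is a real separable Hilbert space with a fixed orthonormal basis. $H_m$ is the span of the first $m$ basis vectors ($H_m=H$ if $m\ge\dim H$), and $\Pi_m$ is the projection onto it. A *curve* is an absolutely continuous map $[0,1]\to H$. The value of a problem (P) is $\eta(P)$. Smooth means $C^\infty$, and l.s.c. means lower semicontinuous.

## Chapter 0. INTRODUCTION

The classical way to prove a trajectory optimal is to exhibit a function satisfying the Hamilton–Jacobi inequality everywhere, with equality along the trajectory. Under constraints the value function can be discontinuous or infinite, and it is unclear what should take its place. Three answers have been given.

The first uses a sequence. Lewis [Lew] and Vinter and Lewis [VL 1, VL 2] proved the control problem equivalent to a weak problem over measures, and deduced that its value is approached by smooth subsolutions. Vinter [Vin 2] extended this to semicontinuous data. Superposition principles [Ber, AT] have since widened the equivalence considerably; see [AKR] for a recent account. These results do not assert that the dual has a solution, a point made explicitly in [CDH].

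The second answer admits l.s.c., extended-valued functions [Fra]. The third obtains a Lipschitz function under normality or calmness [CV], and a hypothesis of this kind is necessary [Vin 1].

Lewis singles out convergence of the dual sequence as the chief question left open by his thesis, and announces that a Lipschitz limit can be selected [Lew, §14.5]. We settle the question under his hypotheses. A uniform limit can always be selected, and near each point not on an optimal trajectory the sequence can be made eventually constant. In general the limit cannot be Lipschitz, or even Hölder.

Several ideas are borrowed. Parametrization follows Young and [Lew, Ch. 3], and penalization underlies the Lipschitz theory [CV]. Inserting a continuous function between semicontinuous bounds, subject to an order or an l.s.c. metric, belongs to the circle of the Katětov–Tong theorem, [Nac] and [Mat]. Subsolutions that are strict and smooth off a distinguished set occur in weak KAM theory [FS] and for cone fields [BS]. What is new here, to my knowledge, is the attainment theorem for constrained control problems, with its modulus. It comes from an infinite composition of smooth truncations between forward and backward penalized value functions.

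Chapter 1 states the result for the control problem and Chapter 2 its general parametric form. Chapters 3 and 4 contain the proof. Chapter 5 returns to control problems, and Chapter 6 shows that the conclusions are sharp.

## Chapter 1. THE CONTROL PROBLEM

Let $A\subset\mathbb R^{n+1}$ and the control set $\Omega$ be compact, and let $f,\ell$ be continuous on $A\times\Omega$. Take $(x_0,t_0)\in A$ and a closed set $\Gamma\subset A$. Any state constraints are included in $A$. A relaxed control is a measurable family $\mu_t$ of probability measures on $\Omega$. The problem is

$$
(S)\quad\begin{cases}\text{minimize }\displaystyle\int_{t_0}^{t_1}\!\!\int_\Omega\ell(x(t),t,u)\,d\mu_t(u)\,dt\quad\text{subject to}\\[1ex]
\dot x(t)=\displaystyle\int_\Omega f(x(t),t,u)\,d\mu_t(u)\ \text{ a.e.},\\[1ex]
x(t_0)=x_0,\quad (x(t),t)\in A,\quad (x(t_1),t_1)\in\Gamma .\end{cases}
$$

We assume that an admissible pair exists. Put

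$$\Psi=\{\phi\in C^1(\mathbb R^{n+1}):\ \phi\ge0\text{ on }\Gamma,\ \ \phi_t+\phi_xf-\ell\le0\text{ on }A\times\Omega\}.$$

Theorem (11.13) of [Lew] states that $\eta(S)=\sup\{-\phi(x_0,t_0):\phi\in\Psi\}$. Let $M$ be the union of the graphs of the optimal trajectories.

**Theorem (1.1).** *There exist $\phi\in C(\mathbb R^{n+1})$ and smooth functions $\phi^k\in\Psi$ such that:*

*(a) $\phi^k\to\phi$ uniformly, and $-\phi(x_0,t_0)=\eta(S)$.*

*(b) Every point outside $M$ has a neighbourhood on which $\phi^k=\phi$ for all large $k$. In particular $\phi$ is smooth off $M$.*

*(c) $\phi_t+\phi_xf-\ell<0$ on $(A\setminus M)\times\Omega$, and $\phi>0$ on $\Gamma\setminus M$.*

*(d) $\phi$ has modulus of continuity $2\omega(r)+Cr$ for some constant $C$, where $\omega$ is the sensitivity modulus of the problem (Chapter 2 and §5.1).*

The proof does not use the duality theorem, which it therefore contains.

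## Chapter 2. THE PARAMETRIC PROBLEM

Let $A\subset H$ be compact. We take $F:H\times H\to[0,\infty]$ and $g_0,g_1:H\to(-\infty,\infty]$ satisfying:

- **(H1)** $F(y,\cdot)$ is convex and positively homogeneous, $F(y,0)=0$, and $F(y,v)=\infty$ if $y\notin A$, $v\ne0$.
- **(H2)** $F(y,v)\le\liminf F(y_k,v_k)$ whenever $y_k\to y$ in norm and $v_k\to v$ weakly.
- **(H3)** $F(y,v)\ge\kappa|v|$ for some $\kappa>0$.
- **(H4)** $g_0,g_1$ are l.s.c. and equal $\infty$ off $A$. They are therefore bounded below.

The problem is

$$(P)\qquad\text{minimize }\ J(\gamma)=g_0(\gamma(0))+\int_0^1F(\gamma,\dot\gamma)\,ds+g_1(\gamma(1))\ \text{ over curves }\gamma .$$

We suppose throughout that $\eta=\eta(P)<\infty$. Curves of finite cost lie in $A$. Let $M$ be the union of the images of the minimizers.

For $\delta\ge0$ let $(P_\delta)$ be the problem of minimizing

$$J(\gamma,w)=g_0(\gamma(0))+\int_0^1F(\gamma,\dot\gamma-w)\,ds+g_1(\gamma(1))\quad\text{subject to}\quad\int_0^1|w|\,ds\le\delta .$$

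Thus the state may be pushed a total distance $\delta$ free of charge. The **sensitivity modulus** $\omega$ is the least concave majorant on $[0,\infty)$ of the bounded function

$$\sigma(\delta)=\eta-\eta(P_\delta).$$

We shall see that $\omega(r)\to0$ as $r\to0$.

A smooth function $\psi$ on $H$ is a **strict subsolution** if, for some $\theta\in(0,1)$,

$$\langle\nabla\psi(y),v\rangle\le\theta F(y,v)\quad\text{for all }y,v .$$

**Attainment Theorem (2.1).** *Assume (H1)–(H4) and $\eta<\infty$, and let $0<\varepsilon\le\kappa$. There exist $\phi\in C(H)$ and strict subsolutions $\phi^k>-g_1$ such that:*

*(a) $\phi^k\to\phi$ uniformly on $H$.*

*(b) $-g_1\le\phi\le g_0-\eta$, and both inequalities are strict off $M$.*

*(c) Every $y\notin M$ has a neighbourhood on which $\phi^k=\phi$ for all large $k$.*

*(d) $|\phi(y)-\phi(z)|\le(1+\varepsilon)\,\omega(|y-z|)+2\varepsilon|y-z|$ for all $y,z$.*

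Call a real function $\psi$ on $A$ a **verification function** if $-g_1\le\psi\le g_0-\eta$ and

$$\psi(\gamma(1))-\psi(\gamma(0))\le\int_0^1F(\gamma,\dot\gamma)\,ds\quad\text{for every curve in }A.\tag{2.2}$$

By (a) and (b), $\phi$ is one. Adding the inequalities shows that a curve is optimal exactly when equality holds in (2.2) and in the two endpoint bounds. Equality in (2.2) then holds on every subarc.

The same modulus measures the stability of the weak formulation. Let $(W_\delta)$ be the problem of minimizing

$$\int g_0\,d\nu_0+\int F\,d\mu+\int g_1\,d\nu_1$$

over probability measures $\nu_0,\nu_1$ on $A$ and finite positive measures $\mu$ on $A\times\{|v|=1\}$. The constraint is that, for all smooth $\psi$ with bounded gradient,

$$\Big|\int\langle\nabla\psi(y),v\rangle\,d\mu-\int\psi\,d\nu_1+\int\psi\,d\nu_0\Big|\le\delta\sup_H|\nabla\psi| .$$

**Theorem (2.3).** *Under the same hypotheses, $\eta(W_\delta)=\eta-\omega(\delta)$ for every $\delta\ge0$.*

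The case $\delta=0$ is the equivalence of the strong and weak problems.

## Chapter 3. APPROXIMATION FROM BELOW

### §3.1 Simple Integrands

For $0<K<\infty$ put

$$F_K(y,v)=\inf_w\{F(y,v-w)+K|w|\},\qquad F_\infty=F .$$

Then $F_K\ge\min(\kappa,K)|v|$, and $F_K(y,v)$ is concave and nondecreasing in $K$.

An *elementary minorant*, of rank $m$ and slope $|p|$, is a function

$$q(y,v)=\chi(\Pi_my)\langle p,v\rangle\le F(y,v),$$

where $p\in H_m$ and $\chi:H_m\to[0,1]$ is Lipschitz.

**Lemma (3.1).** *There is a countable family $\mathcal Q$ of elementary minorants such that, for every $K\in(0,\infty]$, $F_K$ is the supremum of the subfamily $\mathcal Q_K$ of those with slope at most $K$.*

*Proof.* Let $P(y)=\{p:\langle p,v\rangle\le F(y,v)\text{ for all }v\}$. Since $F_K(y,\cdot)$ is sublinear and l.s.c., it is the supremum of its linear minorants:

$$F_K(y,v)=\sup\{\langle p,v\rangle:\ p\in P(y),\ |p|\le K\}.$$

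Let $Z(p)$ be the closure of $\{z:p\notin P(z)\}$, a compact subset of $A$. Let $\mathcal Q$ consist of the functions

$$\min\{1,\ l\operatorname{dist}(\Pi_my,\Pi_mZ(p))\}\,\langle p,v\rangle,$$

where $l,m\ge1$ are integers and $p\in H_m$ has rational coordinates. The first factor is $1$ if $Z(p)$ is empty. It vanishes on $Z(p)$, and $F\ge0$, so each such function is a minorant of $F$.

Fix $y$, a vector $p\in P(y)$ with $|p|\le K$, and $\theta\in(0,1)$. Any $p'$ sufficiently near $\theta p$ has $|p'|\le K$ and, by (H3),

$$\langle p',v\rangle\le\tfrac12(1+\theta)F(y,v)\quad\text{for all }v.$$

We claim that $y\notin Z(p')$. Otherwise there are $z_k\to y$ and $v_k$ with $F(z_k,v_k)<\langle p',v_k\rangle=1$. By (H3) a subsequence of $v_k$ has a weak limit $v$. By (H2), $F(y,v)\le1=\langle p',v\rangle$, contradicting the last display.

Since $\Pi_m$ tends to the identity uniformly on compact sets, $\Pi_my\notin\Pi_mZ(p')$ for large $m$. If $p'$ has rational coordinates, finitely many of them nonzero, some $q\in\mathcal Q_K$ therefore has $q(y,\cdot)=\langle p',\cdot\rangle$. Let $p'\to\theta p$ and then $\theta\to1$. □

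In particular $F_K\uparrow F$ as $K\to\infty$.

Let $0<\varepsilon\le\min(\kappa,K)$. A **simple integrand** of slope at most $K$ is a function

$$G(y,v)=\max\Big\{\varepsilon|\Pi_mv|,\ \max_{q\in Q}q(y,v)\Big\},$$

where $Q\subset\mathcal Q_K$ is finite and its members have rank at most $m$. It depends only on $(\Pi_my,\Pi_mv)$ and is sublinear in $v$. It satisfies $G\le F_K$ and, for some constant $C_G$,

$$|G(y,v)-G(z,v)|\le C_G|\Pi_m(y-z)|\,|v|.\tag{3.2}$$

An **exhaustion** of $F_K$ is a sequence $G_k$ of simple integrands with a common $\varepsilon$, with $m_k\uparrow\infty$ and with $Q_k\uparrow\mathcal Q_K$. By Lemma (3.1), $G_k\uparrow F_K$.

For an integrand $G$, let $J_G$ be the cost with $G$ in place of $F$. Let $\eta_G$ be its infimum, and $D_G(y)$ its infimum over curves passing through $y$.

**Lemma (3.3).** *Let $G_k$ be an exhaustion of $F_K$, where $0<K\le\infty$.*

*(a) $\eta_{G_k}\uparrow\eta_{F_K}$, and the latter infimum is attained.*

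*(b) If $\lim_kD_{G_k}(y)=d<\infty$, then some curve through $y$ has $J_{F_K}\le d$.*

*Proof.* Suppose $J_{G_k}(\gamma_k)\to d<\infty$. It suffices to find $\gamma$ with $J_{F_K}(\gamma)\le d$, passing through $y$ if every $\gamma_k$ does.

Let $\tilde\gamma_k$ be $\Pi_{m_k}\gamma_k$ reparametrized with constant speed. This leaves the integral of $G_k$ unchanged. The speeds are bounded, because $g_0,g_1$ are bounded below and $G_k\ge\varepsilon|\Pi_{m_k}v|$.

Pass to a subsequence along which $\gamma_k(0)$ and $\gamma_k(1)$ converge in $A$, and the derivatives of $\tilde\gamma_k$ converge weakly in $L^2(0,1;H)$. We obtain a Lipschitz curve $\gamma$ joining the limiting endpoints, with $\Pi_m\tilde\gamma_k\to\Pi_m\gamma$ uniformly for every $m$. If $\tilde\gamma_k(s_k)=\Pi_{m_k}y$, then $\gamma(s)=y$ at any limit point $s$ of $s_k$.

Fix $j$. Using in turn convexity, (3.2) and $G_j\le G_k$, we get

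$$\int G_j(\gamma,\dot\gamma)\le\liminf_k\int G_j(\gamma,\dot{\tilde\gamma}_k)=\liminf_k\int G_j(\tilde\gamma_k,\dot{\tilde\gamma}_k)\le\liminf_k\int G_k(\gamma_k,\dot\gamma_k).$$

Monotone convergence in $j$ and (H4) give $J_{F_K}(\gamma)\le d$. □

### §3.2 The Sensitivity Modulus

Put $e(K)=\eta-\eta_{F_K}$ for $0<K<\infty$. This function is nonnegative and nonincreasing.

**Lemma (3.4).** *We have $e(K)\to0$ as $K\to\infty$, and*

$$\omega(r)=\inf_{K>0}\{Kr+e(K)\}.$$

*In particular $\omega(r)\to0$ as $r\to0$.*

*Proof.* Each member of an exhaustion of $F$ lies below some $F_K$ with $K$ finite. The first assertion thus follows from Lemma (3.3)(a).

For every curve,

$$J_{F_K}(\gamma)=\inf_w\Big\{J(\gamma,w)+K\int|w|\Big\}.$$

The inequality $\le$ is immediate. For the reverse, choose $w(s)$ measurably so as to attain the infimum defining $F_K(\gamma(s),\dot\gamma(s))$ within a given tolerance. This is possible because a Borel subset of $[0,1]\times H$ with nonempty sections has a Lebesgue measurable selection (the Jankov–von Neumann theorem). It follows that

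$$e(K)=\sup_{\delta\ge0}\{\sigma(\delta)-K\delta\}.$$

Hence $\inf_K\{Kr+e(K)\}$ is a concave majorant of $\sigma$, and it vanishes at $r=0$.

For $r>0$, the nonnegative concave function $\omega$ has a supporting line at $r$ of slope $K'\ge0$. For $K>K'$ this gives $e(K)\le\omega(r)-K'r$. Add $Kr$ and let $K\downarrow K'$. □

### §3.3 Forward and Backward Subsolutions

**Lemma (3.5).** *Let $G$ be a simple integrand of slope at most $K<\infty$, and let $\tau>0$. There are $K$-Lipschitz strict subsolutions $\alpha,\beta$ such that, on $H$,*

$$\alpha\le g_0-\eta-4\tau,\qquad\beta\ge-g_1+4\tau,\qquad\beta-\alpha\le\eta-\min(D_G,\eta+1)+11\tau .$$

*Proof.* Define

$$u^-(y)=\inf_{\gamma(1)=y}\Big\{g_0(\gamma(0))+\int G(\gamma,\dot\gamma)\Big\},\qquad u^+(y)=\inf_{\gamma(0)=y}\Big\{\int G(\gamma,\dot\gamma)+g_1(\gamma(1))\Big\}.$$

Since $0\le G\le K|\Pi_mv|$, these functions are finite, $K$-Lipschitz and depend only on $\Pi_my$. Moreover

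$$u^-\le g_0,\qquad u^+\le g_1,\qquad u^-+u^+=D_G\ge\eta_G .$$

Let $u$ be either $u^-$ or $-u^+$. Adjoining a segment to a curve gives, for $s>0$,

$$u(y+sv)-u(y)\le\int_0^sG(y+s'v,v)\,ds' .$$

Let $u_\rho$ be the convolution of $u$ with a smooth probability density on the ball of radius $\rho$ in $H_m$. Then $u_\rho$ is smooth and $K$-Lipschitz, and $|u_\rho-u|\le K\rho$. By (3.2) and (H3),

$$\langle\nabla u_\rho(y),v\rangle\le G(y,v)+C_G\rho|v|\le(1+C_G\rho/\kappa)F(y,v).$$

The functions $u^\pm$ are bounded on $A$, and $\min(D_G,\eta+1)$ is bounded on $H$. We can therefore choose $\theta<1$ near $1$, and then $\rho$ small, so that $\theta(1+C_G\rho/\kappa)<1$ and

$$|\theta u_\rho^\pm-u^\pm|\le\tau\ \text{ on }A,\qquad\theta(u^-_\rho+u^+_\rho)\ge\min(D_G,\eta+1)-\tau\ \text{ on }H.$$

Take $\alpha=\theta u_\rho^--\eta-5\tau$ and $\beta=-\theta u_\rho^++5\tau$. Off $A$ the first two required inequalities hold by (H4). □

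**Proof of Theorem (2.3).** Fix $K,\tau>0$. By Lemma (3.3) there is a simple $G$ of slope at most $K$ with $\eta_G\ge\eta-e(K)-\tau$. The function $\beta$ of Lemma (3.5) then satisfies

$$-g_1\le\beta\le g_0-\eta+e(K)+12\tau .$$

Using it as a test function in $(W_\delta)$ gives $\eta(W_\delta)\ge\eta-e(K)-12\tau-K\delta$. By Lemma (3.4), $\eta(W_\delta)\ge\eta-\omega(\delta)$.

Conversely, take $(\gamma,w)$ of finite cost in $(P_\delta)$ and put $v=\dot\gamma-w$. Let $\mu$ be the image of $|v|\,ds$ under $(\gamma,v/|v|)$, and let $\nu_0,\nu_1$ be the unit masses at the endpoints. These measures are admissible for $(W_\delta)$, with the same cost. So $\eta-\eta(W_\delta)\ge\sigma(\delta)$. The left side is concave in $\delta$, as one sees by mixing admissible measures. It is therefore at least $\omega(\delta)$. □

## Chapter 4. CONSTRUCTION OF THE VERIFICATION FUNCTION

The operation $s\mapsto\max\{\alpha,\min(\beta,s)\}$ confines $s$ to an interval of length $(\beta-\alpha)^+$. Lemma (3.5) makes this length small everywhere, and eventually zero near any point off $M$. We shall compose infinitely many such operations.

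### §4.1 A Smooth Truncation

Let $\xi=(\xi_1,\xi_2,\xi_3)$ have a smooth, even probability density supported in $[-\tau,\tau]^3$. For real $\alpha,\beta,s$ define

$$T_\tau(\alpha,\beta,s)=\mathbb E\,\max\{\alpha+\xi_1,\ \min(\beta+\xi_2,\ s+\xi_3)\}.$$

**Lemma (4.1).**

*(a) $T_\tau$ is smooth, and its three partial derivatives are nonnegative with sum $1$.*

*(b) $\min(\beta-3\tau,s)\le T_\tau\le\max(\alpha+3\tau,s)$.*

*(c) $\alpha\le T_\tau\le\max(\alpha,\beta)+\tau$.*

*(d) $T_\tau=\alpha$ if $\alpha\ge\beta+2\tau$.*

*Proof.* The function being mollified is nondecreasing in each variable and commutes with the addition of a common constant. This gives (a). Parts (c) and (d) follow from $|\xi_i|\le\tau$ and $\mathbb E\xi_i=0$.

For (b), note that $T_\tau\le\mathbb E\max(\alpha+\xi_1,s+\xi_3)$. The right side equals $s$ if $s\ge\alpha+2\tau$, and is at most $\alpha+3\tau$ otherwise. The lower bound follows in the same way from $T_\tau\ge\mathbb E\min(\beta+\xi_2,s+\xi_3)$. □

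No error is added to $s$ in (b). Consequently errors in the endpoint inequalities do not accumulate under composition.

### §4.2 Proof of Theorem (2.1)

*Step 1: choice of the subsolutions.* Let $k_0$ be the least integer $k\ge1$ with $e(k\varepsilon)=0$, or $k_0=\infty$ if there is none. Put

$$K_k=\varepsilon\min(k,k_0+1),\qquad K_\infty=\lim_kK_k .$$

In either case $e(K_k)\to0$. Choose positive numbers $\tau_k\to0$ with

$$13\tau_k\le\varepsilon\,e(K_k)\quad\text{for }k<k_0.\tag{4.2}$$

There is an exhaustion $G_k$ of $F_{K_\infty}$ in which $G_k$ has slope at most $K_k$ and

$$\eta_{G_k}\ge\eta-e(K_k)-\tau_k .$$

To obtain it, enumerate $\mathcal Q$ and take for $G_k$ a late term of an exhaustion of $F_{K_k}$, formed with the given $\varepsilon$. By Lemma (3.3) a sufficiently late term satisfies the displayed inequality. It also has $m_k>m_{k-1}$, and $Q_k$ contains $Q_{k-1}$ and those of the first $k$ members of $\mathcal Q$ which lie in $\mathcal Q_{K_k}$.

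Let $\alpha_k,\beta_k$ be given by Lemma (3.5) for $G_k,K_k,\tau_k$. Then

$$\beta_k-\alpha_k\le e(K_k)+12\tau_k\quad\text{on }H.\tag{4.3}$$

*Step 2: points outside $M$.* We claim that

$$y\notin M\quad\Longrightarrow\quad\alpha_k(y)>\beta_k(y)+2\tau_k\ \text{ for large }k.\tag{4.4}$$

By Lemma (3.5) it is enough to prove that $\lim_kD_{G_k}(y)>\eta$. If this fails, Lemma (3.3)(b) gives a curve $\gamma$ through $y$ with $J_{F_{K_\infty}}(\gamma)\le\eta$. When $k_0=\infty$, this says that $y\in M$.

Suppose $k_0<\infty$ and put $K'=k_0\varepsilon<K_\infty$. Since $e(K')=0$, we have $J_{F_{K'}}(\gamma)\ge\eta$. Hence $F_{K'}=F_{K_\infty}$ almost everywhere along $\gamma$. A concave nondecreasing function of $K$ taking equal values at $K'$ and $K_\infty$ is constant on $[K',\infty)$. Letting $K\to\infty$ gives $F=F_{K_\infty}$ almost everywhere along $\gamma$. So $J(\gamma)\le\eta$, and again $y\in M$.

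*Step 3: the limit.* Write $T_k^y(s)=T_{\tau_k}(\alpha_k(y),\beta_k(y),s)$ and define

$$\Phi_k(y,s)=T_1^y\circ T_2^y\circ\dots\circ T_k^y(s),\qquad\phi^k(y)=\Phi_k(y,\beta_k(y)).$$

By Lemma (4.1)(a), $\phi^k$ is smooth, and its gradient at each point is a convex combination of the gradients of $\alpha_j,\beta_j$, $j\le k$. Thus $\phi^k$ is a strict subsolution. For the same reason $\Phi_k(\cdot,s)$ is $K_k$-Lipschitz for each $s$.

Let $I_k(y)$ be the closure of the range of $\Phi_k(y,\cdot)$. These intervals decrease with $k$. Each $T_j^y$ is $1$-Lipschitz, so Lemma (4.1)(c) and (4.3) bound the length of $I_k(y)$ by

$$\lambda_k=e(K_k)+13\tau_k\longrightarrow0 .$$

Define $\phi(y)$ to be the single point of $\bigcap_kI_k(y)$. Then $|\phi^k-\phi|\le\lambda_k$, which proves (a).

*Step 4: smoothness and the endpoint bounds.* Let $y\notin M$. By (4.4), for some $k$ we have $\alpha_k>\beta_k+2\tau_k$ on a neighbourhood $U$ of $y$. By Lemma (4.1)(d), $\Phi_k(z,\cdot)$ is constant for $z\in U$, so $I_k(z)$ is a single point. Hence $\phi^j=\phi$ on $U$ for all $j\ge k$. This is (c).

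By Lemmas (3.5) and (4.1)(b), for every $y\in H$ each $T_j^y$ maps each of the nonempty sets

$$\{s\in\mathbb R:s>-g_1(y)\},\qquad\{s\in\mathbb R:s<g_0(y)-\eta\}$$

into itself. So does $\Phi_k(y,\cdot)$. In particular $\phi^k>-g_1$.

For any fixed $s$ we have $\Phi_k(y,s)\to\phi(y)$. Taking $s$ in each set in turn gives the two inequalities of (b). If $y\notin M$, then $\Phi_k(y,s)=\phi(y)$ for large $k$, and both inequalities are strict.

*Step 5: the modulus.* Put $r=|y-z|$. The number $\phi(y)$ is a limit of values $\Phi_k(y,s)$ with $k$ fixed. Each of these is within $K_kr$ of $\Phi_k(z,s)$, which lies in $I_k(z)$ together with $\phi(z)$. Therefore

$$|\phi(y)-\phi(z)|\le K_kr+\lambda_k\quad\text{for every }k.\tag{4.5}$$

It follows that, for every $k\ge1$,

$$|\phi(y)-\phi(z)|\le(k+1)\varepsilon r+(1+\varepsilon)e(k\varepsilon).$$

For $k<k_0$ this comes from (4.2). For $k\ge k_0$ it comes from letting the index in (4.5) tend to infinity, which gives the bound $(k_0+1)\varepsilon r$.

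Given $K>0$, choose $k$ with $K\le k\varepsilon<K+\varepsilon$. Then

$$|\phi(y)-\phi(z)|\le2\varepsilon r+(1+\varepsilon)(Kr+e(K)).$$

Taking the infimum over $K$ and applying Lemma (3.4) proves (d). □

**Remark.** Let $u$ be continuous on a nonempty closed set $B\subset A$, and satisfy (2.2) for curves with endpoints in $B$. Take $g_0=u$ and $g_1=-u$ on $B$, both infinite elsewhere. Then $\eta=0$ and $\phi=u$ on $B$. So every such $u$ extends to a uniform limit of smooth strict subsolutions.

## Chapter 5. RETURN TO THE CONTROL PROBLEM

### §5.1 Removal of the Parametrization

Let $X$ be a separable Hilbert space and let $A\subset H=X\times\mathbb R$ be compact. Let $L:A\times X\to(-\infty,\infty]$ be convex in its last variable and l.s.c. in the sense of (H2). Suppose that

$$L(x,t,v)\ge\Theta(|v|),\quad\text{where $\Theta$ is bounded below and }\Theta(r)/r\to\infty\text{ as }r\to\infty.\tag{5.1}$$

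With $g_0,g_1$ as in (H4), consider the Bolza problem of minimizing

$$g_0(x(a),a)+\int_a^bL(x,t,\dot x)\,dt+g_1(x(b),b)$$

over absolutely continuous arcs with graph in $A$, where $a\le b$. Assume its value is finite.

Choose $c\ge0$ with $L+c\ge(1+|v|^2)^{1/2}$. For $y\in A$ and $\dot t>0$ set

$$F(y,(\dot x,\dot t))=\dot t\,\big(L(y,\dot x/\dot t)+c\big).$$

Put $F(y,0)=0$, and $F=\infty$ in all other cases. Then (H1) holds, and (H3) holds with $\kappa=1$. For (H2), the only case not immediate is a limiting velocity with $\dot t=0$ and $\dot x\ne0$. There (5.1) forces $F\to\infty$ along the sequence.

Replace $g_0,g_1$ by $g_0+ct$ and $g_1-ct$. Every arc now gives a curve of the same cost. Conversely, a nonconstant curve of finite cost, parametrized with constant speed, has $\dot t>0$ almost everywhere. Its time component thus has an absolutely continuous inverse, and the curve is the graph of an arc of the same cost.

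The two problems therefore have the same value and the same set $M$. We define the sensitivity modulus of the Bolza problem to be that of this parametric problem.

Apply Theorem (2.1), and subtract $ct$ from $\phi$ and from each $\phi^k$. Conclusions (a)–(c) then hold with the original $g_0,g_1$, and (d) holds with the extra term $c|y-z|$. Moreover

$$\phi^k_t+\langle\phi^k_x,v\rangle<L(x,t,v)\quad\text{on }A\times X .$$

**Proof of Theorem (1.1).** Take

$$L(x,t,v)=\min\Big\{\int\ell(x,t,u)\,d\mu:\ \mu\text{ a probability measure on }\Omega,\ \int f(x,t,u)\,d\mu=v\Big\},$$

with $\min\emptyset=\infty$. This is convex in $v$, and is l.s.c. by weak* compactness of the probability measures. It is bounded below and infinite for large $|v|$, so (5.1) holds.

By Filippov's lemma, each arc of finite cost is generated by a relaxed control attaining this minimum almost everywhere. Let $g_0$ vanish at $(x_0,t_0)$ and $g_1$ vanish on $\Gamma$, both being infinite elsewhere. The Bolza problem then has the value and the optimal trajectories of (S).

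Since $L(x,t,f(x,t,u))\le\ell(x,t,u)$, the preceding conclusions, with $\varepsilon=1$, give the theorem. The equality $\phi(x_0,t_0)=-\eta(S)$ holds because $(x_0,t_0)$ is the initial point of a minimizer. □

### §5.2 A Criterion Involving One Function

When the optimal trajectory is unique, the sequence can be discarded and only classical derivatives are needed. Let $L$ be as in the last proof. Let $\bar x$ be an admissible trajectory of (S) on $[t_0,\bar t_1]$, with graph $\bar M$.

**Theorem (5.2).** *The following are equivalent.*

*(i) $\bar x$ is optimal, and every optimal trajectory has its graph in $\bar M$.*

*(ii) There is a continuous $\phi$, smooth off $\bar M$, such that $\phi\ge0$ on $\Gamma$,*

$$\phi_t+\phi_xf-\ell<0\ \text{ on }(A\setminus\bar M)\times\Omega,\qquad\phi(\bar x(t),t)=-\int_t^{\bar t_1}L(\bar x,s,\dot{\bar x})\,ds\ \text{ on }[t_0,\bar t_1].$$

*Proof.* Theorem (1.1), with equality in (2.2) along optimal subarcs, shows that (i) implies (ii).

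Assume (ii), and let $x$ be admissible on $[t_0,t_1]$. Put

$$h(t)=\phi(x(t),t)-\int_{t_0}^tL(x,s,\dot x)\,ds,\qquad Z=\{t:(x(t),t)\in\bar M\}.$$

The set $Z$ is closed and contains $t_0$. The function $h$ is continuous, and is strictly decreasing on each component of $[t_0,t_1]\setminus Z$. On $Z$ it agrees with the absolutely continuous function

$$\bar h(t)=\phi(x_0,t_0)+\int_{t_0}^t\big(L(\bar x,s,\dot{\bar x})-L(x,s,\dot x)\big)\,ds,\qquad t\le\max Z.$$

Since $\dot x=\dot{\bar x}$ almost everywhere on $Z$, the derivative of $\bar h$ vanishes almost everywhere there. Hence $h(\max Z)-h(t_0)$ is the sum of the increments of $h$ over the gaps of $Z$.

It follows that $h(t_1)\le h(t_0)$, strictly unless $Z=[t_0,t_1]$. As $\phi\ge0$ on $\Gamma$,

$$\int_{t_0}^{t_1}L(x,s,\dot x)\,ds\ge-\phi(x_0,t_0)=\int_{t_0}^{\bar t_1}L(\bar x,s,\dot{\bar x})\,ds,$$

with strict inequality if $x$ leaves $\bar M$. □

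### §5.3 Infinite Time

Suppose that $t\in[0,\infty)$ and that the state is confined to a compact set $B\subset\mathbb R^n$. Let $\Omega$ be compact, let $f$ be continuous and bounded, and let $\ell\ge0$ be continuous. Assume some trajectory from $x_0$ has finite cost.

Put $s=-e^{-t}$ and $z=e^{-t}x$. Then $dz/ds=\dot x-x$ is bounded, say by $R$. The state set becomes the compact cone $\{(z,s):-1\le s\le0,\ z\in-sB\}$, and the target is its apex.

For $s<0$ the new Lagrangian is $e^tL(x,t,z'+x)$. At the apex define it to be $0$ for $|z'|\le R$ and $\infty$ otherwise. It is l.s.c. because $L\ge0$, so §5.1 applies.

We obtain a continuous verification function which is smooth and strict off the optimal trajectories. It tends to $0$ uniformly on $B$ as $t\to\infty$, since it is continuous and vanishes at the apex.

## Chapter 6. THE LIMITS OF REGULARITY

For (S), a verification function is a real function $\psi$ on $A$ with $\psi\ge0$ on $\Gamma$ and $\psi(x_0,t_0)=-\eta(S)$, whose increment along any piece of trajectory in $A$ is at most the cost of that piece. Every finite pointwise limit of a maximizing sequence in $\Psi$ is of this kind.

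### §6.1 Optimality of the Modulus

**Proposition (6.1).** *Let $f,\ell$ be bounded and continuous on $\mathbb R^{n+1}\times\Omega$, and Lipschitz in $(x,t)$ uniformly in $u$. Suppose $A\subset\mathbb R^n\times[t_0,T]$ contains the graphs of all relaxed trajectories from $(x_0,t_0)$ on $[t_0,T]$. There is a constant $C$ such that, if a verification function has concave modulus of continuity $\omega'$, then*

$$\omega(r)\le\omega'(Cr)+Cr\quad\text{for all }r\ge0 .$$

*Proof.* Let $\psi$ be the verification function, and take $(\gamma,w)$ of finite cost in $(P_\delta)$ with $\delta\le1$. By Filippov's lemma there are $a(s)\ge0$ and probability measures $\mu_s$ with

$$\dot\gamma-w=a\Big(\int f(\gamma,u)\,d\mu_s,\ 1\Big),\qquad F(\gamma,\dot\gamma-w)=a\Big(\int\ell(\gamma,u)\,d\mu_s+c\Big).$$

The integral of $a$ differs by at most $\delta$ from the time elapsed along $\gamma$, so it is at most $T-t_0+\delta$.

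Solve the first equation with $w=0$, keeping $a$, $\mu_s$ and the initial point. By Gronwall's inequality the solution stays within $C\delta$ of $\gamma$. Stop it if its time component reaches $T$; this removes a duration of at most $\delta$.

The result is a reparametrized relaxed trajectory in $A$. It ends within $C\delta$ of $\gamma(1)\in\Gamma$, and its cost is at most $J(\gamma,w)+C\delta$. Applying $\psi$ to it gives

$$J(\gamma,w)+C\delta\ge\eta(S)-\omega'(C\delta).$$

Thus $\sigma(\delta)\le\omega'(C\delta)+C\delta$ for $\delta\le1$. Since $\sigma$ is bounded, this holds for all $\delta$ after increasing $C$. The right side is concave, so it also majorizes $\omega$. □

### §6.2 Examples

**Example (6.2): polynomial data, no Hölder verification function.** Take $\Omega=[-1,1]^2$, $A=[-5,5]^3\times[0,1]$, $\ell=-x_1$ and

$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=(t^2u_2-x_2)^2+x_1^2x_2^2,$$

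with $x(0)=0$ and $x(1)=(0,e^{-1},0)$.

The condition $x_3(1)=0$ forces $t^2\dot x_2=x_2$ and $x_1x_2=0$, also for relaxed controls. The only admissible trajectory is therefore $\bar x(t)=(0,e^{-1/t},0)$, for which $|u_2|\le4e^{-2}<1$. The value is $0$, and every verification function $\psi$ vanishes along $\bar x$.

Start on $\bar x$ at time $s$ and keep the same $u_2$. Use $u_1=\lambda\in(0,1]$ for a time $h/2$, and then $u_1=-\lambda$ for a time $h/2$, where $s+h\le1$. This costs $-\lambda h^2/4$ and ends at $\bar x(s+h)+(0,0,r)$, with $0<r\le\lambda^2e^{-2/(s+h)}$. Hence

$$\psi\big(\bar x(s+h)+(0,0,r),\,s+h\big)\le-\lambda h^2/4 .$$

Take $s=0$, $\lambda=1$ and $h\to0$. Then $\psi$ varies by at least $(\log(1/r))^{-2}$ over distances $r\to0$, so it satisfies no Hölder condition.

Now fix $s,h$ and let $\lambda\to0$. This shows that $\psi$ is not Lipschitz near any point of $M$. The exceptional set in Theorem (1.1)(b) therefore cannot be reduced in general.

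**Example (6.3): no modulus serves for all smooth problems.** On $[0,1]$ take

$$\dot x_1=u\in[-1,1],\qquad\dot x_2=\zeta(x_1),\qquad\ell=-x_1,\qquad x(0)=x(1)=0,$$

with $A$ containing all trajectories from the origin. Here $\zeta$ is smooth, even, nondecreasing on $[0,\infty)$, and zero only at $0$.

The same variation gives $\psi(0,0,1)=0$ and $\psi(0,r,1)\le-\lambda/4$, with $0<r\le\zeta(\lambda/2)$. Given any modulus $\omega'$, choose $\zeta$ so flat that $\omega'(\zeta(\lambda/2))=o(\lambda)$. Then no verification function has modulus $C\omega'$, for any $C$.

**Example (6.4): the growth condition cannot be omitted.** In the $(x,t)$ plane let $A=(\{0\}\times[0,1])\cup([0,1]\times\{1\})$, and let $L=0$ for all velocities. Start at $(0,0)$ and end at time $1$, with terminal cost $-x$. The only arc is $x=0$, so the value is $0$.

A smooth subsolution has $\phi_x=0$ and $\phi_t\le0$ on $A$. The terminal inequality then gives $\phi(0,0)\ge\phi(0,1)=\phi(1,1)\ge1$. The dual value is thus at most $-1$.

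### §6.3 Conclusions

Under the hypotheses of the original duality theorem, the dual sequence can be replaced by one continuous function. Its singularities are confined to the optimal trajectories, and the sensitivity of the value controls their size. Calmness, in the sense that $\sigma(\delta)=O(\delta)$, is the case in which the construction yields a Lipschitz function. The second question of [Lew, Ch. 14], whether the Maximum Principle can be recovered from the gradients of a maximizing sequence, is not treated here.

## REFERENCES

[AKR] Augier, N., Korda, M. and Rios-Zertuche, R.: Sufficient conditions for the absence of relaxation gaps in state-constrained optimal control. arXiv:2503.13780.

[AT] Ambrosio, L. and Trevisan, D.: Well-posedness of Lagrangian flows and continuity equations in metric measure spaces. Anal. PDE 7, 2014, 1179–1234.

[Ber] Bernard, P.: Young measures, superposition and transport. Indiana Univ. Math. J. 57, 2008, 247–275.

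[BS] Bernard, P. and Suhr, S.: Lyapounov functions of closed cone fields: from Conley theory to time functions. Comm. Math. Phys. 359, 2018, 467–498.

[CDH] Claeys, M., Daafouz, J. and Henrion, D.: Modal occupation measures and LMI relaxations for nonlinear switched systems control. arXiv:1404.4699.

[CV] Clarke, F.H. and Vinter, R.B.: Local optimality conditions and Lipschitzian solutions to the Hamilton–Jacobi equation. SIAM J. Control Optim. 21, 1983, 856–870.

[Fra] Frankowska, H.: Lower semicontinuous solutions of Hamilton–Jacobi–Bellman equations. SIAM J. Control Optim. 31, 1993, 257–272.

[FS] Fathi, A. and Siconolfi, A.: Existence of $C^1$ critical subsolutions of the Hamilton–Jacobi equation. Invent. Math. 155, 2004, 363–388.

[Lew] Lewis, R.M.: Problem Equivalence and Necessary Conditions of Relaxed Dynamic Programming Type in Optimal Control. Ph.D. thesis, Imperial College, London, 1977.

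[Mat] Matoušková, E.: Extensions of continuous and Lipschitz functions. Canad. Math. Bull. 43, 2000, 208–217.

[Nac] Nachbin, L.: Topology and Order. Van Nostrand, 1965.

[Vin 1] Vinter, R.B.: Weakest conditions for existence of Lipschitz continuous Krotov functions in optimal control theory. SIAM J. Control Optim. 21, 1983, 215–234.

[Vin 2] Vinter, R.B.: Convex duality and nonlinear optimal control. SIAM J. Control Optim. 31, 1993, 518–538.

[VL 1] Vinter, R.B. and Lewis, R.M.: The equivalence of strong and weak formulations for certain problems in optimal control. SIAM J. Control Optim. 16, 1978, 546–570.

[VL 2] Vinter, R.B. and Lewis, R.M.: A necessary and sufficient condition for optimality of dynamic programming type, making no a priori assumptions on the controls. SIAM J. Control Optim. 16, 1978, 571–583.
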